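\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\AAA}{{\mathsf{A}}}
\newcommand{\BB}{{\mathsf{B}}}
\newcommand{\WW}{{\mathsf{W}}}
\newcommand{\JJ}{{\mathcal{J}}}
\newcommand{\VV}{{\mathcal{V}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\xx}{{\mathbf{x}}}
\newcommand{\yy}{{\mathbf{y}}}
\newcommand{\aaa}{{\mathbf{a}}}
\newcommand{\bb}{{\mathbf{b}}}
\newcommand{\cc}{{\mathbf{c}}}
\newcommand{\ee}{{\mathbf{e}}}
\newcommand{\pp}{{\mathbf{p}}}
\newcommand{\qq}{{\mathbf{q}}}
\newcommand{\uu}{{\mathbf{u}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Var}{Var}

\title{Weighting recovers multiple sources for every matrix of large Kruskal rank}
\author{Claude}
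\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
If no two columns of a matrix $\AAA \in \R^{m\times n}$ are parallel, then suitably weighted basis pursuit recovers every single source. Guarantees for several sources have required quantitative assumptions, such as incoherence, which typically fail for discretized inverse problems.

We show that linear independence is enough. If any $k$ columns of $\AAA$ are independent, then there is a diagonal weight matrix, depending only on $\AAA$, such that weighted basis pursuit exactly recovers every vector on all but a fraction $O(s\log n\log k/\sqrt{k})$ of the supports of size $s$. Nothing is assumed about the angles between the columns, the conditioning of $\AAA$, or the signs and magnitudes of the sources. The square root is optimal: For Vandermonde matrices, every weighting fails on most supports when $s \gg \sqrt{k\log n}$.

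The weights have the form $\|\BB\AAA\ee_i\|_\infty$ for a linear operator $\BB$. The customary weights $\|\BB\AAA\ee_i\|_2$, on the other hand, can fail on almost all supports of size two for every choice of $\BB$. Our existence proof is topological and combines Morse theory for an entropy functional with a fixed point argument.
\end{abstract}

\section{Introduction}

We want to determine a sparse vector $\xx^*\in\R^n$ from the data
\begin{equation*}
    \yy = \AAA\xx^*,
\end{equation*}
where $\AAA\in\R^{m\times n}$ has more columns than rows. Whether this is possible at all is decided by the \textit{Kruskal rank} of $\AAA$, i.e., the largest $k$ such that any $k$ columns are linearly independent: All vectors with at most $s$ nonzero entries are determined by their data if and only if $k\geq 2s$ \cite{DonohoElad}.

The guarantees for $\ell^1$-minimization ask for much more, e.g., restricted isometry \cite{CandesTao} or incoherence \cite{DonohoElad}. Incoherence is also assumed in the standard results for randomly located sources \cite{CandesPlan,Tropp}. In an inverse source problem the matrix is dictated by the physics, and neighboring columns are almost parallel. What remains at our disposal is the weighting of the $\ell^1$-norm, and many schemes have been proposed; see \cite{LahtinenKoulouri} for the inverse EEG problem and \cite{EN26} for recent work on total variation.

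Elvetun, Nielsen and Sudheer \cite{ENS} study the weights $\|\BB\AAA\ee_i\|_2$, where $\BB$ is a linear operator. They prove that every single source is recovered if no two columns of $\BB\AAA$ are parallel. Kruskal rank two thus suffices for one source. Their results for multiple sources require additional structure, such as a disjoint support property, and they ask how $\BB$ should be designed from $\AAA$. This leads to a basic question:
\begin{center}
    \textit{Does a large Kruskal rank, by itself, imply that some fixed weighting\\ recovers many sources?}
\end{center}

We prove that it does. For every matrix of Kruskal rank $k$ there are weights which recover all vectors on most supports of size up to about $\sqrt{k}$, disregarding logarithmic factors. We also show that ``most'' cannot be replaced by ``all'', that the square root cannot be improved, and that the Euclidean norm in the definition of the weights must be abandoned.

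The closest earlier results that we know of concern sparse regression. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} show that a diagonal rescaling repairs the LASSO for Gaussian designs whose correlations stem from a few latent variables. Chandrasekaran, Meka and Stavropoulos \cite{CMS} treat arbitrary matrices and random supports with a non-diagonal change of basis. They bound the prediction error, with a mild dependence on a condition number, but do not obtain exact recovery of $\xx^*$. Both of these constructions run in polynomial time, whereas we prove that the weights exist and do not provide an efficient way of computing them.

Section \ref{sec:weighting} contains the definitions and an example. The recovery theorems are proved in Section \ref{sec:analysis}, and the negative results are presented in Section \ref{sec:limits}.

\section{Weighting and motivation}
\label{sec:weighting}

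Let $\aaa_i=\AAA\ee_i$ denote the columns of $\AAA$. Our only assumption is that, for some $2\leq k\leq n$,
\begin{equation}\label{eq:kruskal}
    \mbox{any $k$ of the vectors $\aaa_1,\ldots,\aaa_n$ are linearly independent.}
\end{equation}
For a diagonal matrix $\WW$ with positive entries $w_1,\ldots,w_n$, we say that $\xx^*$ is \textit{recovered} if it is the unique solution of
\begin{equation}\label{eq:bp}
    \min_{\xx}\|\WW\xx\|_1 \quad\textnormal{subject to}\quad \AAA\xx=\AAA\xx^*.
\end{equation}
The weights that we construct have the form
\begin{equation}\label{eq:W}
    w_i=\|\BB\AAA\ee_i\|_\infty,\quad i=1,\ldots,n, \qquad \BB\in\R^{n\times m}.
\end{equation}

In order to distinguish sources from sinks, we use the signed indices $\VV=\{\pm1,\ldots,\pm n\}$ and write $\ee_{-i}=-\ee_i$ and $\aaa_{-i}=-\aaa_i$. A set $S\subseteq\VV$ is \textit{recoverable} if
\begin{equation*}
    \xx^*=\sum_{v\in S}c_v\ee_v \mbox{ is recovered for all } c_v\geq0.
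\end{equation*}
Subsets of recoverable sets are recoverable. We call $S$ \textit{consistent} if it contains no pair $v,-v$, and $\#S$ denotes its cardinality. A \textit{certificate} for a consistent set $S$ is a vector $\pp$ such that
\begin{equation}\label{eq:certificate}
    (\pp,\aaa_v)=w_{|v|}\quad\forall v\in S,\qquad (\pp,\aaa_v)<w_{|v|}\quad\forall v\in\VV\setminus S.
\end{equation}

\subsubsection*{Remark}
It is well known that a set with a certificate and with $\#S\leq k$ is recoverable, cf.\ \cite{Fuchs} and \cite[Theorem 3.4]{ENS}. Indeed, any feasible $\xx$ satisfies
\begin{equation*}
    \|\WW\xx\|_1\geq(\pp,\AAA\xx)=(\pp,\AAA\xx^*)=\|\WW\xx^*\|_1.
\end{equation*}
Equality forces $\xx$ to be supported on $\{|v|:v\in S\}$, and then $\xx=\xx^*$ by \eqref{eq:kruskal}. Since the equations in \eqref{eq:certificate} are independent, such a set still has a certificate after a sufficiently small change of the weights. These conditions also give a linear convergence rate for the regularized problem with noisy data \cite{GHS}, with a constant which depends on $\AAA$.

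\subsubsection*{Motivating example}
Let $\Omega$ be a ball in $\R^2$ or $\R^3$, let $z_1,\ldots,z_n\in\Omega$ be distinct points, and consider a point source version of the model problem in \cite{ENS}:
\begin{equation*}
    -\Delta u+u=\sum_{i}x_i\delta_{z_i}\quad\mbox{in }\Omega,\qquad
    \frac{\partial u}{\partial\mathbf{n}}=0\quad\mbox{on }\partial\Omega.
\end{equation*}
The matrix $\AAA$ maps $\xx$ to the values of $u$ at $m\leq n$ sensors on $\partial\Omega$. The boundary traces generated by the $n$ unit sources are real analytic and, by unique continuation, linearly independent. Each $m\times m$ minor of $\AAA$ is therefore a nonzero analytic function of the sensor positions, and \eqref{eq:kruskal} holds with $k=m$ for almost every placement of the sensors.

On a fine grid this matrix is extremely coherent. Nevertheless, if $n$ is bounded by a power of $m$, Theorem \ref{thm:all_vectors} below provides weights which recover $o(\sqrt{m}/\log^2m)$ randomly located sources and sinks, of any strengths, with probability tending to one. The proof uses no further property of the PDE.

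\section{Analysis}
\label{sec:analysis}

We first consider random signs. The locations may follow any distribution.

\begin{theorem}\label{thm:main}
    Assume that \eqref{eq:kruskal} holds. Let $\mu$ be a probability distribution on $\VV$ with $\mu_v=\mu_{-v}$ for all $v$, and let $v_1,\ldots,v_s$ be independent samples from $\mu$. For each of the following statements there are positive weights of the form \eqref{eq:W}, depending only on $\AAA$, $\mu$ and $s$, such that the statement holds and every $\ee_i$ is recovered.
    \begin{enumerate}[(i)]
        \item The set $\{v_1,\ldots,v_s\}$ is recoverable with probability at least
        \begin{equation*}
            1-\frac{16\,s^2\log^2(3n)}{k}.
        \end{equation*}
        \item The smallest fraction of the samples which must be removed to leave a recoverable set has expectation at most $3\sqrt{s/k}\,\log(3n)$.
    \end{enumerate}
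\end{theorem}

Part (ii) is informative for $s$ up to the order $k/\log^2n$, i.e., almost up to the identifiability limit.

The idea of the proof is as follows. For any weights, the small sets which have a certificate form a simplicial complex $K$ without homology in \textit{low} degrees. We enlarge $K$ to a set $Z$ of probability distributions whose samples usually belong to $K$, and we do this in such a way that $Z$ has no homology in \textit{high} degrees. Together, these two properties replace convexity in a fixed point argument, which adjusts the weights until $Z$ essentially contains $\mu$.

Until the proof of Theorem \ref{thm:main} we assume that $k\geq8$, and we put $M=\lfloor (k-1)/2\rfloor$. Then
\begin{equation}\label{eq:M}
    2M+1\leq k \quad\mbox{and}\quad M-1\geq k/4.
\end{equation}
All homology groups have coefficients in $\mathbb{Z}_2$.

We temporarily allow a source and a sink at the same location to have different weights. These weights are parametrized by the $(2n-1)$-dimensional polytope
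\begin{equation*}
    X=\Big\{t\in\R^{\VV}:\ t_v\geq0 \mbox{ and } t_v+t_{-v}\leq1\ \forall v,\quad \sum_v t_v=M\Big\}.
\end{equation*}
For $t\in X$, let
\begin{equation*}
    T(t)=\{i\in\{1,\ldots,n\}:t_i+t_{-i}=1\},\qquad
    \omega_v(t)=\frac{1-t_v-t_{-v}}{t_v},
\end{equation*}
where $\omega_v(t)=\infty$ if $t_v=0$. The set $T(t)$ has at most $M$ elements, and it should be thought of as the set of unpenalized columns. Let $K_t$ be the family of consistent sets $S\subseteq\supp(t)$ with $\#S\leq M$ for which there is a vector $\pp$ such that
\begin{equation}\label{eq:Kt}
    \begin{aligned}
        (\pp,\aaa_v)&=0 &&\mbox{if } |v|\in T(t),\\
        (\pp,\aaa_v)&=\omega_v(t) &&\mbox{if } |v|\notin T(t),\ v\in S,\\
        (\pp,\aaa_v)&<\omega_v(t) &&\mbox{if } |v|\notin T(t),\ v\notin S.
    \end{aligned}
\end{equation}

\begin{lemma}\label{lemma:complex} \mbox{ }
    \begin{enumerate}[(i)]
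        \item For every $t\in X$, $K_t$ is a nonempty simplicial complex whose reduced homology vanishes in all degrees $q\leq M-2$.
        \item For every $S$, the set $\{t\in X:S\in K_t\}$ is semialgebraic and open in $X$.
    \end{enumerate}
\end{lemma}

\begin{proof}
    (i) Write $T=T(t)$, and let $\Pi$ be the orthogonal projection onto $\{\aaa_i:i\in T\}^\perp$. Let $P$ be the convex hull of the origin and the points
    \begin{equation*}
        \uu_v=\Pi\aaa_v/\omega_v(t),\qquad t_v>0,\ |v|\notin T.
    \end{equation*}
    The faces of $P$ which do not contain the origin form a polyhedral complex $K'$. Its points are precisely the nonzero points at which rays from the origin leave $P$. Hence $K'$ is homeomorphic to the intersection of the unit sphere with the cone generated by $P$. If this cone is a subspace, $K'$ is a sphere of dimension $\dim P-1$, where the sphere of dimension $-1$ is empty. Otherwise $K'$ is contractible.

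    Let $K''$ be the join, over $i\in T$, of the discrete sets $\{i,-i\}\cap\supp(t)$. Each of these has one or two points, so $K''$ is contractible or a sphere of dimension $\#T-1$. The join $K'*K''$ is consequently contractible or a sphere of dimension $\dim P+\#T-1$. Here $\dim P+\#T$ is the rank of the columns $\aaa_i$ with $t_i+t_{-i}>0$. There are at least $M$ such columns, so this rank is at least $M$. We conclude that $K'*K''$, and thus also its $(M-1)$-skeleton, has no reduced homology in degrees $q\leq M-2$.

    It remains to identify this skeleton with $K_t$. A face in $K'$ cannot contain both $\uu_v$ and $\uu_{-v}$. If its dimension is at most $M-1$, it spans a subspace of dimension at most $M$. By \eqref{eq:kruskal} and \eqref{eq:M}, any $M+1$ of the vectors $\Pi\aaa_i$, $i\notin T$, are independent. The face therefore contains at most $M$ of the points $\uu_v$, and it is a simplex with exactly these vertices. Finally, the faces in $K'$ are the sets $P\cap\{(\pp,\cdot)=1\}$ with $\pp=\Pi\pp$ and $(\pp,\cdot)\leq1$ on $P$, which is condition \eqref{eq:Kt}.

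    (ii) The set is semialgebraic by the Tarski--Seidenberg theorem. Assume that $S\in K_{t^0}$, with a vector $\pp$ as in \eqref{eq:Kt}, and let $t$ be close to $t^0$. Then $S\subseteq\supp(t)$ and $T(t)\subseteq T(t^0)$. For $v\in S$, the function $\omega_v$ is continuous at $t^0$, and $\omega_v(t^0)=(\pp,\aaa_v)$; both sides vanish if $|v|\in T(t^0)$. Together, $S$ and $T(t^0)$ involve at most $2M$ columns, which are independent. We can therefore find $\pp(t)$, tending to $\pp$ as $t\to t^0$, such that $(\pp(t),\aaa_v)=\omega_v(t)$ for $v\in S$ and $(\pp(t),\aaa_i)=0$ for those $i\in T(t^0)$ with $\pm i\notin S$.

    The equations in \eqref{eq:Kt} then hold at $t$. Let $v\notin S$. If $|v|\in T(t^0)\setminus T(t)$, then $(\pp(t),\aaa_v)\leq0<\omega_v(t)$. If $|v|\notin T(t^0)$, then $\omega_v$ is continuous at $t^0$ with values in $(0,\infty]$, and the strict inequality persists.
\end{proof}

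Let $\Delta_t$ be the simplex of probability distributions on $\supp(t)$. We realize $K_t$ as the set $|K_t|\subseteq\Delta_t$ of distributions whose support belongs to $K_t$. The two parts of Theorem \ref{thm:main} correspond to two choices of a loss function $\chi_t:\VV^s\to[0,1]$ and a tolerance $\delta$:
\begin{enumerate}[(i)]
    \item $\chi_t(v_1,\ldots,v_s)$ is $0$ if $\{v_1,\ldots,v_s\}\in K_t$ and $1$ otherwise, and $\delta=8s^2\log^2(3n)/k$.
    \item $\chi_t(v_1,\ldots,v_s)$ is the smallest fraction of the entries which must be removed to leave a member of $K_t$, and $\delta=\sqrt{2s/k}\,\log(3n)$.
\end{enumerate}
Let $\E_\nu$ and $\Var_\nu$ refer to $s$ independent samples from $\nu$. With $\epsilon=\delta/\log(3n)$, we define
\begin{equation*}
    \Psi_t(\nu)=\E_\nu\chi_t+\epsilon\sum_v\nu_v\log(2n\nu_v),\qquad
    Z_t=\{\nu\in\Delta_t:\Psi_t(\nu)<\delta\}.
\end{equation*}
The sum lies between $0$ and $\log(2n)$, and $\E_\nu\chi_t=0$ for $\nu\in|K_t|$. Hence
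\begin{equation}\label{eq:sandwich}
    |K_t|\subseteq Z_t\subseteq\{\nu:\E_\nu\chi_t<\delta\}.
\end{equation}

The next lemma uses the Morse theoretic argument of Andreotti and Frankel \cite{AF}, see also \cite{Sha}. The trade-off between entropy and a Frobenius norm which bounds the Morse index is familiar from mean-field approximations \cite{BM,Eldan}.

\begin{lemma}\label{lemma:morse}
    For every $t\in X$, we have $H_q(Z_t)=0$ for all $q\geq M-1$.
\end{lemma}

\begin{proof}
    Let $\nu\in Z_t$. In case (i), $\Var_\nu\chi_t\leq\E_\nu\chi_t<\delta$. In case (ii), changing one entry changes $\chi_t$ by at most $1/s$, so $\Var_\nu\chi_t\leq1/(4s)$ by the Efron--Stein inequality \cite[Corollary 3.2]{BLM}. In both cases, \eqref{eq:M} and the choice of $\delta$ give
    \begin{equation}\label{eq:variance}
        2s(s-1)\Var_\nu\chi_t<(M-1)\epsilon^2.
    \end{equation}

    Assume that $\nu$ is in the relative interior of $\Delta_t$, and that the Hessian of $\Psi_t$ at $\nu$ is negative semidefinite on a space of tangent vectors of dimension $\ell\geq1$. Every tangent vector has the form $(\nu_vg(v))_v$, where $g$ has mean zero under $\nu$. Choose a basis of our space such that the associated functions $g_1,\ldots,g_\ell$ are orthonormal in $L^2(\nu)$. The second derivative of $\Psi_t$ in the $j$'th direction is
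    \begin{equation*}
        \E_\nu\Big[\chi_t\sum_{l\neq l'}g_j(v_l)g_j(v_{l'})\Big]+\epsilon\leq0.
    \end{equation*}
    The random variable $U=\sum_{j=1}^\ell\sum_{l\neq l'}g_j(v_l)g_j(v_{l'})$ has mean zero. The products $g_j(v_l)g_j(v_{l'})$ with $l<l'$ are orthonormal, so $\E_\nu U^2=2s(s-1)\ell$. Summation over $j$ and the Cauchy--Schwarz inequality yield
    \begin{equation*}
        \ell\epsilon\leq-\E_\nu[\chi_tU]\leq\big(2s(s-1)\,\ell\,\Var_\nu\chi_t\big)^{1/2}.
    \end{equation*}
    By \eqref{eq:variance}, it follows that $\ell\leq M-2$.

    Now consider a singular $q$-cycle in $Z_t$ with $q\geq M-1$. Since $\Psi_t$ is continuous, we can move the cycle slightly toward the barycenter without leaving $Z_t$. We may thus assume that it is supported in a compact subset $Q$ of the relative interior of $\Delta_t$. On this interior, define
    \begin{equation*}
        \Phi(\nu)=\Psi_t(\nu)+\eta\Big(\lambda(\nu)-\sum_{v\in\supp(t)}\log\nu_v\Big),
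    \end{equation*}
    where $\lambda:\Delta_t\to[0,1]$ is affine. Fix $\eta>0$ so small that $\Phi<\delta$ on $Q$ for all such $\lambda$. By Sard's theorem, $\lambda$ can be chosen such that all critical points of $\Phi$ are nondegenerate.

    Let $c$ be a regular value with $\max_Q\Phi<c<\delta$. The set $\{\Phi\leq c\}$ is compact, contains $Q$ and is contained in $Z_t$. By Morse theory \cite[\S3]{Milnor}, it is homotopy equivalent to a CW complex with one cell of dimension $\ell$ for each critical point of index $\ell$ in it. Since $\Phi-\Psi_t$ is convex, all these indices are at most $M-2$. The cycle is therefore a boundary in $Z_t$.
\end{proof}

We can now select the weights. The argument is modeled on the fixed point theorem of Eilenberg and Montgomery \cite{EM} and on the existence proof for market equilibria \cite{Debreu}, with the weights playing the role of prices.

\begin{proposition}\label{prop:equilibrium}
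    For every probability distribution $\mu$ on $\VV$ there exist $t\in X$ and $\nu\in Z_t$ such that
    \begin{equation}\label{eq:domination}
        \nu_v\geq\mu_v\quad\mbox{whenever } |v|\notin T(t).
    \end{equation}
\end{proposition}

\begin{proof}
    Let $E=\{z\in\R^\VV:\sum_vz_v=0\}$, and let
    \begin{equation*}
        N_t=\{z\in E:(z,t'-t)\leq0\ \ \forall t'\in X\}
    \end{equation*}
    be the normal cone of $X$ at $t$. It suffices to find $t$ and $\nu\in Z_t$ with $z=\mu-\nu\in N_t$. Indeed, suppose that we then had $z_v>0$ for some $v$ with $|v|\notin T(t)$. There would be a $u$ with $z_u<0$, which implies that $\nu_u>0$ and hence $t_u>0$. Moving a small amount from $t_u$ to $t_v$ keeps $t$ in $X$ and increases $(z,t)$, which is impossible.

    Assume therefore, for a contradiction, that
    \begin{equation}\label{eq:contrary}
        \mu-Z_t\subseteq E\setminus N_t\subseteq E\setminus\{0\}\quad\forall t\in X.
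    \end{equation}
    By the triangulation theorem for semialgebraic sets \cite[Theorem 9.2.1]{BCR}, $X$ has a finite triangulation in which each face of $X$ and each set $\{t:S\in K_t\}$ is a union of open simplices. Then $\supp(t)$, $K_t$, $Z_t$ and $N_t$ are constant on each open simplex $\sigma$, and we write $K_\sigma$, $Z_\sigma$ and $N_\sigma$. If $\tau$ is a face of $\sigma$, then
    \begin{equation}\label{eq:nested}
        K_\tau\subseteq K_\sigma,\qquad Z_\tau\subseteq Z_\sigma,\qquad E\setminus N_\tau\subseteq E\setminus N_\sigma.
    \end{equation}
    The first inclusion follows from Lemma \ref{lemma:complex}(ii). The second holds because $\Delta_t$ can only grow, and $\chi_t$ can only decrease, when we pass from $\tau$ to $\sigma$. The third is immediate from the definition of $N_t$.

    We construct a chain map $\phi$, from the simplicial chains of $X$ to singular chains, by induction on the dimension. A vertex $\sigma$ is mapped to a point of $|K_\sigma|$. If $1\leq\dim\sigma\leq M-1$, then $\phi(\partial\sigma)$ is a reduced cycle in $|K_\sigma|$, and by Lemma \ref{lemma:complex}(i) it is the boundary of a chain $\phi(\sigma)$ in $|K_\sigma|$. If $\dim\sigma\geq M$, then $\phi(\partial\sigma)$ is a cycle in $Z_\sigma$ of degree at least $M-1$, see \eqref{eq:sandwich} and \eqref{eq:nested}. By Lemma \ref{lemma:morse}, it is the boundary of a chain $\phi(\sigma)$ in $Z_\sigma$.

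    Composing $\phi$ with $\nu\mapsto\mu-\nu$ and using \eqref{eq:contrary}, we obtain an augmentation-preserving chain map $\psi$ which sends each $\sigma$ to a chain in $E\setminus N_\sigma$. The induced map
    \begin{equation}\label{eq:induced}
        H_{2n-2}(\partial X)\to H_{2n-2}(E\setminus\{0\})
    \end{equation}
    is zero, because it factors through $H_{2n-2}(X)=0$.

    On the other hand, fix a point $t^\circ$ in the relative interior of $X$. The map $h(t)=t^\circ-t$ is a homotopy equivalence from the sphere $\partial X$ to $E\setminus\{0\}$, and $h(t)\notin N_t$ since $(h(t),t^\circ-t)>0$. By \eqref{eq:nested}, $h$ also sends each closed simplex $\sigma\subseteq\partial X$ into $E\setminus N_\sigma$. For such $\sigma$, the convex cone $N_\sigma$ contains a vector $z\neq0$ but no line, so $E\setminus N_\sigma$ is star-shaped about $-z$. Two augmentation-preserving chain maps with a common acyclic carrier are chain homotopic \cite[\S13]{Munkres}. Hence \eqref{eq:induced} equals the map induced by $h$, which is an isomorphism between nonzero groups. This is the desired contradiction.
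\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
    Let $k\geq8$. Take $t$ and $\nu$ from Proposition \ref{prop:equilibrium}, and write $T=T(t)$ and $\omega_v=\omega_v(t)$. Since $K_t$ is finite, we can replace the infinite $\omega_v$ by large finite numbers without violating \eqref{eq:Kt} for any $S\in K_t$.

    \medskip\noindent\textbf{Step 1: From $\nu$ to $\mu$.}
    By \eqref{eq:domination}, a sample $v$ from $\mu$ can be coupled with a sample $v'$ from $\nu$ such that $v'=v$ whenever $|v|\notin T$. We do this independently for $v_1,\ldots,v_s$. Then
    \begin{equation*}
        S=\{v_l:|v_l|\notin T\}\subseteq\{v_1',\ldots,v_s'\}.
    \end{equation*}
    In case (i), \eqref{eq:sandwich} shows that $S\notin K_t$ with probability less than $\delta$. Since $\mu$ is symmetric, the same is true for $-S$. Thus, with probability at least $1-2\delta$,
    \begin{equation}\label{eq:both}
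        S\in K_t\quad\mbox{and}\quad -S\in K_t.
    \end{equation}
    In case (ii), the same argument shows that \eqref{eq:both} holds after the removal of an expected fraction at most $2\delta$ of the samples. It is therefore enough to find weights for which $S\cup T\cup(-T)$ is recoverable whenever $S$ is disjoint from $T\cup(-T)$ and satisfies \eqref{eq:both}.

    \medskip\noindent\textbf{Step 2: Symmetric weights.}
    Put $\bar w_i=\omega_i+\omega_{-i}$ for $i\notin T$ and $\bar w_i=\eta>0$ for $i\in T$. Let $\pp$ and $\pp'$ satisfy \eqref{eq:Kt} for $S$ and $-S$, respectively, and let $\qq=\pp-\pp'$. Then $(\qq,\aaa_i)=0$ for $i\in T$, while for $|v|\notin T$,
    \begin{equation*}
        (\qq,\aaa_v)=(\pp,\aaa_v)+(\pp',\aaa_{-v})\leq\bar w_{|v|},
    \end{equation*}
    with equality if and only if $v\in S$.

    Let $\hat S$ be any set which consists of $S$ and one of $i,-i$ for each $i\in T$. As $\#\hat S\leq2M\leq k-1$, the columns involved are independent. For small $\eta$, a perturbation of $\qq$ of size $O(\eta)$ is therefore a certificate for $\hat S$ with the weights $\bar w_i$. There are finitely many sets $\hat S$, so one $\eta$ works for all of them. Every nonnegative combination of the $\ee_v$ with $v\in S\cup T\cup(-T)$ is a nonnegative combination of those with $v$ in some $\hat S$, and is thus recovered.

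    \medskip\noindent\textbf{Step 3: The operator $\BB$.}
    Let $\|\cdot\|_\star$ be the norm on the range of $\AAA$ whose unit ball is the convex hull of the points $\pm\aaa_i/\bar w_i$. A certificate $\qq$ for $\hat S$ has dual norm one (or $\hat S$ is empty and there is nothing to check), and $\|\aaa_v\|_\star=\bar w_{|v|}$ for $v\in\hat S$. If $(\qq,\aaa_u)=\|\aaa_u\|_\star$, then $\aaa_u/\|\aaa_u\|_\star$ lies in the face exposed by $\qq$, so $\aaa_u$ is a nonnegative combination of $\{\aaa_v\}_{v\in\hat S}$. Since $\#\hat S\leq k-1$, this implies that $u\in\hat S$. Hence $\qq$ is a certificate for the weights $\|\aaa_i\|_\star$ as well.

    By the remark in Section \ref{sec:weighting}, all the sets $\hat S$ still have certificates for
    \begin{equation*}
        w_i=\|\aaa_i\|_\star+\eta'\|\aaa_i\|_2
    \end{equation*}
    if $\eta'>0$ is small. The norm $\|\cdot\|_\star+\eta'\|\cdot\|_2$ is strictly convex, and no two columns are parallel. A norming functional $\bb_i$ of $\aaa_i$ thus satisfies $(\bb_i,\aaa_i)=w_i$ and $|(\bb_i,\aaa_j)|<w_j$ for $j\neq i$. Consequently, $\ee_i$ is recovered, and \eqref{eq:W} holds for the matrix $\BB$ with rows $\bb_1,\ldots,\bb_n$.

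    If $k<8$, the bounds in (i) and (ii) are trivial, and we apply the last argument to the Euclidean norm.
\end{proof}

Our next goal is to remove the randomness of the signs. For this we use the theorem of Park and Pham \cite{PP}, which states that there is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be a nonempty family of subsets of a finite set, closed under taking supersets, whose minimal members have at most $k$ elements, $k\geq2$. Assume that the random set which contains each element independently with probability $\theta$ belongs to $\mathcal F$ with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and
\begin{equation}\label{eq:PP}
    \sum_{G\in\mathcal G}\Big(\frac{\theta}{C_0\log k}\Big)^{\#G}\leq\frac12.
\end{equation}

\begin{theorem}\label{thm:all_vectors}
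    There is an absolute constant $C$ such that, for every matrix $\AAA$ satisfying \eqref{eq:kruskal}, there are positive weights of the form \eqref{eq:W} with the following properties. Every $\ee_i$ is recovered, and for every $s$, all but a fraction at most
    \begin{equation*}
        \frac{C\,s\log n\,\log k}{\sqrt{k}}
    \end{equation*}
    of the sets $\JJ\subseteq\{1,\ldots,n\}$ with $\#\JJ=s$ are such that every $\xx^*$ with $\supp(\xx^*)\subseteq\JJ$ is the unique solution of \eqref{eq:bp}.
\end{theorem}

\begin{proof}
    Let $r=\lfloor\sqrt k/(8\log(3n))\rfloor$. We may assume that $r\geq1$, since the bound is otherwise trivial for large $C$. Theorem \ref{thm:main}(i), with $\mu$ uniform, gives weights for which $r$ samples form a recoverable set with probability at least $3/4$. Let $\mathcal F$ consist of the subsets of $\VV$ which are not recoverable or have more than $r$ elements. Its minimal members have at most $r+1\leq k$ elements.

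    Draw a Poisson number of samples, with mean $r/4$. The resulting set contains each $v$ independently with probability $\theta=1-e^{-r/(8n)}\geq r/(16n)$. By Markov's inequality, more than $r$ samples are drawn with probability less than $1/4$. The set therefore belongs to $\mathcal F$ with probability less than $1/2$, and we obtain a family $\mathcal G$ as in \eqref{eq:PP}. Note that $\emptyset\notin\mathcal G$.

    Let $\JJ$ be uniformly random. If some $\xx^*$ supported in $\JJ$ is not recovered, then its signed support $\{v:(\xx^*,\ee_v)>0\}$ belongs to $\mathcal F$. It thus contains a consistent set $G\in\mathcal G$, whose $\#G$ distinct indices all lie in $\JJ$. For a given $G$, the latter event has probability at most $(s/n)^{\#G}$. Put $\rho=C_0s\log k/(n\theta)$. If $\rho\leq1$, then \eqref{eq:PP} gives
    \begin{equation*}
        \sum_{G\in\mathcal G}\Big(\frac sn\Big)^{\#G}
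        =\sum_{G\in\mathcal G}\rho^{\#G}\Big(\frac{\theta}{C_0\log k}\Big)^{\#G}\leq\frac\rho2.
    \end{equation*}
    The exceptional fraction is thus in any case at most $\rho\leq16C_0s\log k/r$. Since $r\geq\sqrt k/(16\log(3n))$, the result follows.
\end{proof}

\subsubsection*{Remark}
In the geometric language of \cite{Donoho}, the theorem says that any $n$ lines through the origin in general position in $\R^m$ carry the $2n$ vertices of a centrally symmetric polytope which is weakly $s$-neighborly for $s\ll\sqrt m/(\log n\log m)$.

\section{Limits of weighting}
\label{sec:limits}

The bound in Theorem \ref{thm:main}(i) has the order $s^2/k$ of the birthday problem. The next theorem shows that this reflects a real obstruction. For a Vandermonde matrix, most locations have a neighborhood in which a source cannot be separated from a sink, whichever weights we use.

\begin{theorem}\label{thm:vandermonde}
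    Let $n\geq8m\log(3n)$ and $\aaa_i=(1,i,\ldots,i^{m-1})^T$, so that \eqref{eq:kruskal} holds with $k=m$. For any positive weights, some vector with two nonzero entries is not recovered. Moreover, $s\leq m$ independent uniform samples from $\VV$ form a recoverable set with probability at most
    \begin{equation*}
        2\exp\Big(-\frac{s^2}{2048\,m\log(3n)}\Big).
    \end{equation*}
\end{theorem}
\begin{proof}
    See Appendix \ref{proof:vandermonde}.
\end{proof}

When $n$ is bounded by a power of $k$, the number of randomly located sources that weighting can guarantee for all matrices of Kruskal rank $k$ is thus $k^{1/2+o(1)}$.

It is natural to ask whether the maximum norm in \eqref{eq:W} can be replaced by the Euclidean norm employed in \cite{ENS}. This is not possible, even for two sources.

\begin{theorem}\label{thm:euclidean}
    Let $m,L\geq2$ be integers and $n=2L^2m^2$. There is a matrix $\AAA\in\R^{m\times n}$ of Kruskal rank $m$ with the following property. For every $\BB\neq0$, and with $w_i=\|\BB\AAA\ee_i\|_2$, there is a set $\mathcal I$ of at least $(1-2/L)n$ indices such that, for each $\JJ\subseteq\mathcal I$, the vectors $\xx^*$ with support $\JJ$ which solve \eqref{eq:bp} have at most one sign pattern, up to a global change of sign.
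\end{theorem}
\begin{proof}
    See Appendix \ref{proof:euclidean}.
\end{proof}

Take, for example, $L=m$. Every Euclidean weighting then fails for some vector on all but a fraction $O(1/m)$ of the supports of size two. For the same matrix, the weights in Theorem \ref{thm:all_vectors} recover all vectors on most supports of size $o(\sqrt m/\log^2m)$.

\section{Summary}

We have shown that, for most source locations, a fixed diagonal weighting compensates for any amount of coherence in the forward matrix. Kruskal rank $k$ suffices for the exact recovery of about $\sqrt k$ sources and sinks of arbitrary strengths, and this is optimal up to logarithmic factors. For the design question in \cite{ENS}, this means that a suitable operator $\BB$ always exists if the images $\BB\AAA\ee_i$ are measured in the maximum norm, but need not exist if they are measured in the Euclidean norm.

Once the weights are known, each reconstruction is a single linear program. Whether they can be computed in polynomial time remains open. It would also be of interest to have a quantitative version for noisy data, in which \eqref{eq:kruskal} is replaced by a lower bound for the singular values of the submatrices.

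\appendix
\section{\large Proof of Theorem \ref{thm:vandermonde}} \label{proof:vandermonde}
\begin{proof}
    As in the classical construction of Fekete points, choose a set $F$ of $m$ indices which maximizes $|\det(\aaa_l/w_l)_{l\in F}|$. Let $L_l$, $l\in F$, be the Lagrange polynomials for the nodes $F$, and let $\pi(x)=\prod_{l\in F}(x-l)$. Then $\aaa_i=\sum_{l\in F}L_l(i)\aaa_l$, and Cramer's rule gives $|L_l(i)|w_l\leq w_i$. For $j\notin F$, put
    \begin{equation*}
        h(j)=\sum_{l\in F}\frac1{|j-l|}.
    \end{equation*}
    Assume that $0<|i-j|h(j)<1$. No node is then within distance $|i-j|$ of $j$, so $c=\pi(i)/\pi(j)>0$. Since $(x-l)L_l(x)/\pi(x)$ is constant,
    \begin{equation*}
        \AAA(\ee_i-c\,\ee_j)=\sum_{l\in F}L_l(i)\,\frac{j-i}{j-l}\,\aaa_l.
    \end{equation*}
    The coefficient vector on the right has weighted norm at most $w_i|i-j|h(j)<w_i$. Hence $\ee_i-c\,\ee_j$ does not solve \eqref{eq:bp}, and $\{i,-j\}$ is not recoverable.

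    Let $\lambda=8m\log(3n)$ and $d=\lfloor n/\lambda\rfloor$, so that $n/(2\lambda)\leq d\leq n/8$ and $m\leq n/8$. We have $\sum_{j\notin F}h(j)\leq2m\log(3n)=\lambda/4$. The set $D=\{j\notin F:h(j)<\lambda/n\}$ therefore has at least $5n/8$ elements, and $\{i,-j\}$ is not recoverable if $j\in D$ and $0<|i-j|\leq d$. This proves the first claim.

    Divide the indices into blocks of $d+1$ consecutive integers, discarding at most $d$ indices. The blocks contain at least $n/2$ elements of $D$. Draw a Poisson number of samples, with mean $s/2$. The signed indices then receive independent Poisson counts with mean $\theta=s/(4n)$, and $(d+1)\theta\leq1$. A block with $g$ elements of $D$ receives one of the above pairs with probability at least
    \begin{equation*}
        (1-e^{-g\theta})(1-e^{-d\theta})\geq gd\theta^2/4.
    \end{equation*}
    The blocks are independent, so the sample is recoverable with probability at most $\exp(-nd\theta^2/8)\leq\exp(-s^2/(256\lambda))$. With probability at least $1/2$ we draw at most $s$ samples. Since subsets of recoverable sets are recoverable, the probability for exactly $s$ samples is at most twice this bound.
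\end{proof}

\section{\large Proof of Theorem \ref{thm:euclidean}} \label{proof:euclidean}
\begin{proof}
    Choose unit vectors $\cc_1,\ldots,\cc_{Lm}\in\R^m$, any $m$ of which are independent. By compactness, there is a $\gamma>0$ such that, for every unit vector $\uu$, fewer than $m$ of them satisfy $|(\uu,\cc_b)|<\gamma$. Let $\hat\ee_1,\ldots,\hat\ee_m$ be the standard basis of $\R^m$, and let $\eta>0$ be small.

    With each $\cc_b$ we associate a cluster of $2Lm$ columns. It has one \textit{outer} column within distance $\eta^2$ of each of the $2m$ points $\cc_b\pm\eta\hat\ee_l$. The remaining \textit{inner} columns are within distance $\eta^2$ of $\cc_b$. A generic choice gives Kruskal rank $m$. All constants below depend only on $m$ and $\gamma$.

    Normalize $\BB$ to have spectral norm one, and let $f(\yy)=\|\BB\yy\|_2$. Then $f\geq|(\uu,\cdot)|$ for a leading right singular vector $\uu$, so $f(\cc_b)\geq\gamma$ for all but fewer than $m$ clusters. Let $\mathcal I$ consist of the inner columns of the clusters with $f(\cc_b)\geq\gamma$. Then $\#\mathcal I\geq(1-2/L)n$. Near the centers of these clusters, the Hessian of $f$ is bounded by $2/\gamma$, and
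    \begin{equation*}
        \|\nabla f(\cc_b)\|_2\geq(\nabla f(\cc_b),\cc_b)=f(\cc_b)\geq\gamma.
    \end{equation*}

    Assume that $\xx^*$ has support $\JJ\subseteq\mathcal I$ and solves \eqref{eq:bp}. By linear programming duality, there is a vector $\pp$ with $|(\pp,\aaa_j)|\leq f(\aaa_j)$ for all $j$ and $\sigma_i(\pp,\aaa_i)=f(\aaa_i)$ for $i\in\JJ$, where $\sigma_i=\operatorname{sgn}(x_i^*)$. Since $|(\pp,\cc_b)|\geq\gamma\|\pp\|_2$ for some $b$, we have $\|\pp\|_2=O(1)$. Let $i\in\JJ$ belong to cluster $b$. Subtracting the equation for $i$ from the inequalities for the outer columns of this cluster, we get
    \begin{equation*}
        \pm\eta\,(\sigma_i\pp,\hat\ee_l)\leq\pm\eta\,(\nabla f(\cc_b),\hat\ee_l)+O(\eta^2),\quad l=1,\ldots,m.
    \end{equation*}
    Hence
    \begin{equation}\label{eq:rigid}
        \sigma_i\pp=\nabla f(\cc_b)+O(\eta).
    \end{equation}
    Suppose that another such vector, with the same support and with multiplier $\pp'$, has the same sign as $\xx^*$ at one index and the opposite sign at another. Then \eqref{eq:rigid} gives both $\pp'=\pp+O(\eta)$ and $\pp'=-\pp+O(\eta)$. For small $\eta$, this contradicts $\|\pp\|_2\geq\gamma-O(\eta)$.
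\end{proof}

\end{document}
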